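\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\res}{\mathfrak r}
\newcommand{\md}{\,\mathrm d}

\title{Sharp Full and Restarted GMRES Bounds for FFT--HSS Preconditioning of Periodic Landau--Lifshitz--Gilbert Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
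In this paper, the worst-case convergence of GMRES is analyzed for the FFT--HSS preconditioner that Qi, Ye and Guan introduced for periodic Landau--Lifshitz--Gilbert saddle-point systems. Their theorem guarantees a residual reduction $\varepsilon$ in $O(\beta\log(1/\varepsilon))$ iterations, where $\beta\asymp1+k/h^2$ is the exchange stiffness for time step $k$ and mesh size $h$. We prove three results for unit nodal magnetizations, fixed damping $\alpha>0$ and exact arithmetic.
(1) For a fixed shift, full GMRES needs $O(\beta^{1/2}\chi^{\nu-1/2}\log(1/\varepsilon))$ iterations. Here $\nu=\pi/(2\pi-2\arctan(1/\alpha))\in(\frac12,1)$, and $\chi\in[1,\beta]$ measures the roughness of the magnetization. The prefactor is therefore $O(\beta^\nu)$ for every magnetization, and $O(\beta^{1/2})$ when $k$ times its second difference quotients is bounded.
(2) Restarted GMRES converges for every restart length, and its rate is given as a function of $\beta$, $\chi$ and that length.
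(3) For large $\beta$, both rates are optimal up to constant factors, in the worst case over grids, magnetizations and initial guesses. No choice of the shift improves them.
The upper bounds extend to nodal lengths that are bounded above and away from zero, with a nodal weight in the restarted method.
\end{abstract}

\section{Introduction}\label{sec1}

The Landau--Lifshitz--Gilbert (LLG) equation describes the evolution of a magnetization of unit length. In a tangent-plane scheme \cite{Alouges}, the new velocity is constrained to be orthogonal to the magnetization at every node. Treating exchange implicitly allows time steps $k$ far above the squared mesh size $h^2$. The price is a nonsymmetric constrained linear system whose conditioning deteriorates with the exchange stiffness $\beta\asymp1+k/h^2$.

Kraus et al.\ \cite{Kraus} eliminate the constraint by Householder reflections. For their practical preconditioner they prove a mesh-independent GMRES bound in an energy norm, provided $k\|\nabla m\|_\infty^2$ is bounded and $m$ stays away from one point of the sphere. Qi, Ye and Guan \cite{QYG} keep the multiplier and apply the Hermitian/skew-Hermitian splitting (HSS) of \cite{BGN,BG} on a periodic grid. One factor is then inverted by the FFT and the other by an explicit nodal formula. Their main theorem is a two-step contraction estimate, which gives $O(\beta\log(1/\varepsilon))$ iterations of unrestarted GMRES. They show that the stationary iteration degenerates as $\beta\to\infty$, and they list estimates for restarted GMRES as future work.

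To our knowledge, theirs is the only GMRES bound for this preconditioner. Earlier analyses of HSS for saddle-point problems give eigenvalue bounds for a symmetric leading block \cite{SB} or a Fourier analysis of a model problem \cite{BGG}. The recent study \cite{MX} applies stationary HSS to micromagnetic systems without a multiplier. The field-of-values bounds of \cite{CG} concern block preconditioners and require a small skew part. These works do not say how many iterations FFT--HSS needs when the stiffness is large.

We answer this question in the worst-case sense. The answer involves a roughness parameter $\chi\in[1,\beta]$, defined in Section~\ref{sec2.3}, and, for unit magnetizations, the exponent
\[
 \nu=\frac{\pi}{2\pi-2\arctan(1/\alpha)}\in\bigl(\tfrac12,1\bigr).
\]
For example, $\nu=2/3$ at $\alpha=1$ and $\nu\approx0.888$ at $\alpha=0.2$. Theorem~\ref{thm:upper} shows that, for fixed damping and shift, $n$ GMRES steps reduce the residual at least by the factor $e^{-c\sigma(n)}$, where
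\begin{equation}\label{eq:sigma-intro}
 \sigma(n)=\min\left\{\frac{n}{\beta^{1/2}\chi^{\nu-1/2}},\
 \frac{\max\{n^{1/\nu},\,\chi^{1-2\nu}n^2\}}{\beta}\right\}.
\end{equation}
There is no constant in front of the exponential, so the estimate applies to every cycle of restarted GMRES. The preconditioner is unchanged, and the choice $\chi=\beta$ is admissible for every magnetization. Theorem~\ref{thm:lower} shows that, for large $\beta$ and any shift, there are Fourier collocation systems on which $j$ cycles of length $n$ leave a relative residual of at least $e^{-Cj\sigma(n)}$. These systems use large grids and specially chosen initial guesses. Table~\ref{tab} lists the two extreme cases. Proposition~\ref{prop:two-step} also replaces the explicit two-step factor of \cite{QYG} by its optimal value.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Unit magnetization & Bound of \cite{QYG} & Full GMRES & Restart length $n$\\
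\midrule
arbitrary ($\chi=\beta$) & $\beta$ & $\beta^\nu$ & $\max\{\beta^\nu,\ \beta n^{1-1/\nu}\}$\\
bounded roughness ($\chi\asymp1$) & $\beta$ & $\beta^{1/2}$ & $\max\{\beta^{1/2},\ \beta/n\}$\\
\bottomrule
\end{tabular}
\caption{Order of the coefficient of $\log(1/\varepsilon)$ in the total iteration count, for fixed damping and shift. The last two columns are sharp in the worst case.}
\label{tab}
\end{table}

The analysis starts from an exact formula for the \emph{inverse} of the preconditioned matrix. Its field of values lies in a slightly widened sector and in a strip of width $O(\chi)$. Helical magnetizations produce eigenvalues near the edges of this sector at all relevant scales. The remaining tools are known. The field of values of the inverse appears in GMRES theory in \cite{Starke}, and exponents of the form $\pi/(2\pi-2\phi)$ arise from the conformal maps in \cite{BGT}. We also use the Crouzeix--Palencia inequality \cite{CP}, Dzyadyk's polynomial kernels \cite{DS}, and Carleman's differential inequality \cite{GM}. The passage from a scalar extremal problem to a slow initial residual follows the theory for normal matrices \cite{GG,VL}.

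Section~\ref{sec2} describes the linear systems and the roughness parameter. Section~\ref{sec3} proves the upper bounds and Section~\ref{sec4} the lower bounds. Section~\ref{sec5} summarizes the results and their limits.

\section{Preliminaries}\label{sec2}

This section recalls the system and the preconditioner of \cite{QYG} and introduces the two parameters that govern convergence. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|y\|_H^2=y^*Hy$. Real matrices also act on complex vectors. Arithmetic is exact throughout.

\subsection{Model problem}\label{sec2.1}

On a periodic cell in dimension $d\in\{2,3\}$, consider
\[
 \alpha\partial_tm+m\times\partial_tm
 =(1+\alpha^2)\bigl[h_{\rm eff}-(m\cdot h_{\rm eff})m\bigr].
\]
Take a uniform Cartesian grid with spacings $h_\ell$, and let $m_i\in\mathbb R^3$ be the frozen nodal magnetizations. A projected Euler step ($\theta=1$) or a Picard step of the midpoint scheme ($\theta=\frac12$) in \cite{QYG} leads to $\cA x=b$ with
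\begin{equation}\label{eq:system}
 \cA=\cH+\cS,\qquad
 \cH=\begin{bmatrix}H&0\\0&0\end{bmatrix},\qquad
 \cS=\begin{bmatrix}S&B^T\\-B&0\end{bmatrix}.
\end{equation}
Here $(Sv)_i=m_i\times v_i$, $(Bv)_i=m_i\cdot v_i$, and
\begin{equation}\label{eq:H}
 H=\alpha I+\sum_{\ell=1}^d\tau_\ell L_\ell,\qquad
 \tau_\ell=\theta k\widehat C_{\rm exc}/h_\ell^2 .
\end{equation}
The constant $\widehat C_{\rm exc}$ is the normalized exchange coefficient. The operator $L_\ell$ acts componentwise as the Fourier multiplier with symbol $\xi_\ell^2$, where $\xi_\ell\in[-\pi,\pi]$ is the frequency in grid units.

We assume $0<m_-\le|m_i|\le m_+$. The matrix $\cS$ is skew-symmetric and consists of one $4\times4$ block per node. The square of that block is $-|m_i|^2I_4$. The matrix $\cA$ is nonsingular, because $H\succ0$ and $B$ has full row rank.

\subsection{FFT--HSS preconditioning of GMRES}\label{sec2.2}

For a shift $\lambda>0$, put
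\[
 \cM=(\lambda I+\cH)(\lambda I+\cS),\qquad \cP=\cM^{-1}\cA,\qquad
 D=(\lambda^2I-\cS^2)^{1/2}.
\]
The matrix $D$ multiplies the four unknowns at node $i$ by $(\lambda^2+|m_i|^2)^{1/2}$. It commutes with $\cS$ and satisfies $\|Dx\|=\|(\lambda I+\cS)x\|$. Its condition number is at most
\[
 \kappa_\lambda=\Bigl(\frac{\lambda^2+m_+^2}{\lambda^2+m_-^2}\Bigr)^{1/2}.
\]

Let $\res_n=\cM^{-1}(b-\cA x_n)$. Left-preconditioned GMRES minimizes $\|p(\cP)\res_0\|$ over real polynomials of degree at most $n$ with $p(0)=1$. \emph{Weighted} GMRES minimizes $\|Dp(\cP)\res_0\|$ instead. For unit magnetizations the two methods coincide and $\kappa_\lambda=1$. GMRES($n$) is the method restarted after every $n$ steps, and $\res^{(j)}$ denotes its residual after $j$ cycles.

The main theorem of \cite{QYG} gives $\|\res_{2j}\|\le\kappa_\lambda\vartheta_2^j\|\res_0\|$, where
\begin{equation}\label{eq:old}
 \vartheta_2^2=1-\frac{(1-q_H^2)\gamma_m^2}{\gamma_m^2+1+q_H^2},\qquad
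 q_H=\max_{\mu\in\operatorname{spec}H}\Bigl|\frac{\lambda-\mu}{\lambda+\mu}\Bigr|,\qquad
 \gamma_m=\min_i\frac{2\lambda|m_i|}{\lambda^2+|m_i|^2}.
\end{equation}
Since $1-q_H^2\le4\lambda/\|H\|$ and $\lambda\gamma_m^2\le2m_+$, we have $1-\vartheta_2^2\le8m_+/\|H\|$. The resulting iteration bound is thus at least of order $\|H\|$ for every shift.

\subsection{Stiffness and roughness}\label{sec2.3}

The spaces $\ker B$ and $\ran B^T$ consist of the tangent and the normal fields. We measure their coupling through $H$ by
\begin{equation}\label{eq:chi}
 \chi(H,m)=\sup\left\{\frac{|y^*Hy'|^2}{\|y\|_H^2\|y'\|^2}:\
 0\ne y\in\ker B,\ 0\ne y'\in\ran B^T\right\}.
\end{equation}
This is a squared operator norm, so real and complex vectors give the same value. Our standing assumptions are
\begin{equation}\label{eq:A}
 \begin{gathered}
 H=H^T,\qquad \alpha I\preceq H\preceq\beta I,\qquad 0<m_-\le|m_i|\le m_+,\\
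 \chi(H,m)\le\chi,\qquad 1\le\chi\le\beta .
 \end{gathered}
\end{equation}
By Cauchy--Schwarz, $\chi(H,m)\le\|H\|$. Hence \eqref{eq:A} always holds with $\chi=\beta=\max\{1,\|H\|\}$ and places no restriction on the regularity of $m$. For the Fourier operator, a much smaller $\chi$ is often admissible.

\begin{lemma}[Roughness and second differences]\label{lem:rough}
Let $H$ be given by \eqref{eq:H}, let $u_x=m_x/|m_x|$ at each grid index $x$, and put
\[
 G=\max_\ell\ \tau_\ell\max_x|u_{x+e_\ell}-2u_x+u_{x-e_\ell}| .
\]
Then $\chi(H,m)\le C_\alpha(G+G^2)$, where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Fix a direction and drop the index $\ell$. Let $T$ be the cyclic shift, let $\partial=T-I$, and let $\delta\le4$ be the largest second difference of $u$ in this direction. The identity
\[
 -2u_x\cdot(u_{x+1}-2u_x+u_{x-1})=|u_{x+1}-u_x|^2+|u_{x-1}-u_x|^2
\]
gives $\|\partial u\|_\infty^2\le2\delta$. Let $a$ denote multiplication by one component of $u$. We claim that
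\begin{equation}\label{eq:comm}
 \|[L,a]y\|\le C\bigl(\sqrt\delta\,\|\partial y\|+\delta\|y\|\bigr)
\end{equation}
with an absolute constant. If $\delta=0$, the commutator vanishes, so let $\delta>0$.

Write $L=\partial^*\Gamma\partial$, where $\Gamma$ has the symbol $\gamma(\xi)=\xi^2/(4\sin^2(\xi/2))$. The periodic extension of $\gamma$ is continuous and piecewise smooth. Its Fourier coefficients therefore satisfy $\gamma_j=O(j^{-2})$. Since $\gamma'$ has bounded variation, the partial sums of its Fourier series are uniformly bounded. Consequently $\Gamma_M=\sum_{|j|\le M}\gamma_jT^j$ satisfies
\[
 \|\Gamma-\Gamma_M\|\le C/M,\qquad
 \Bigl\|\sum_{|j|\le M}j\gamma_jT^j\Bigr\|\le C .
\]
We have $([\Gamma_M,a]y)_x=\sum_{|j|\le M}\gamma_j(a_{x+j}-a_x)y_{x+j}$ and $|a_{x+j}-a_x-j(\partial a)_x|\le j^2\delta$. Taking $M=\lceil\delta^{-1/2}\rceil$ gives
\[
 \|[\Gamma,a]\|\le C\bigl(M^{-1}+\sqrt\delta+M\delta\bigr)\le C\sqrt\delta .
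\]
Now use
\[
 [L,a]=[\partial^*,a]\Gamma\partial+\partial^*[\Gamma,a]\partial+\Gamma\partial^*[\partial,a].
\]
Applied to $y$, the first two terms are bounded by $C\sqrt\delta\|\partial y\|$. For the third,
\[
 (\partial^*[\partial,a]y)_x=-(a_{x+1}-2a_x+a_{x-1})y_x-(\partial a)_x(\partial y)_x .
\]
This proves \eqref{eq:comm}.

Let $y$ be tangent and let $y'=su$ with a scalar field $s$. Since $u\cdot y=0$, we have $u\cdot Hy=-\sum_{i=1}^3[H,u^{(i)}]y^{(i)}$, where superscripts denote components. Moreover $\alpha\|y\|^2+\sum_\ell\tau_\ell\|\partial_\ell y\|^2\le\|y\|_H^2$. Thus \eqref{eq:comm} yields
\[
 |y^*Hy'|\le\|s\|\,\|u\cdot Hy\|\le C\bigl(\sqrt G+\alpha^{-1/2}G\bigr)\|y\|_H\|y'\|.\qedhere
\]
\end{proof}

If $u$ consists of samples of a $C^2$ unit field, then $G\le\theta k\widehat C_{\rm exc}\max_\ell\|\partial_{x_\ell}^2u\|_\infty$. This bound does not involve the mesh size.

\section{Convergence analysis}\label{sec3}

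In this section, $H$ is any matrix satisfying \eqref{eq:A}. The positive constants $c,C,\ldots$ depend only on $\alpha$, $\lambda$ and $m_\pm$. Set
\begin{equation}\label{eq:Phi}
 \phi_0=\arctan\frac{m_+}{\alpha},\qquad
 \nu=\frac{\pi}{2(\pi-\phi_0)},\qquad
 \Phi(t)=\min\{t^\nu,\ \chi^{\nu-1/2}t^{1/2}\}\quad(t\ge1).
\end{equation}
The function $\Phi$ is increasing, with $\Phi(1)=1$ and $\Phi(\beta)=\beta^{1/2}\chi^{\nu-1/2}$. Its inverse is $\Phi^{-1}(n)=\max\{n^{1/\nu},\chi^{1-2\nu}n^2\}$. Since $\Phi^{-1}(n)/n$ increases, the rate \eqref{eq:sigma-intro} equals
\begin{equation}\label{eq:sigma}
 \sigma(n)=\begin{cases}\Phi^{-1}(n)/\beta,&1\le n\le\Phi(\beta),\\ n/\Phi(\beta),&n\ge\Phi(\beta).\end{cases}
\end{equation}

We first locate the field of values of the inverse preconditioned matrix. We then approximate a resolvent by polynomials and show that the approximants are strict contractions.

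\subsection{Field of values of the inverse}\label{sec3.1}

Let $X=D\cP D^{-1}$, $Y=X^{-1}$, and $W(Y)=\{x^*Yx:\|x\|=1\}$.

\begin{proposition}[Inverse formula and enclosure]\label{prop:fov}
We have
\begin{equation}\label{eq:inverse}
 Y=\lambda I+\cS+D\cA^{-1}D .
\end{equation}
There are $\phi_1\in(\phi_0,\pi/2)$ and $C_K>0$, depending only on $\alpha,\lambda,m_\pm$, such that the reciprocal of every point of $W(Y)$ lies in
\begin{equation}\label{eq:K}
 K=\Bigl\{re^{i\phi}:\ 0\le r\le\lambda^{-1},\
 |\phi|\le\min\{\phi_1,\ \phi_0+C_K\sqrt r,\ C_K\chi r\}\Bigr\}.
\end{equation}
Moreover, for all $y$,
\begin{equation}\label{eq:sector}
 \Re y^*Yy\ge\lambda\|y\|^2,\qquad \|Yy\|^2\le C\beta\Re y^*Yy .
\end{equation}
\end{proposition}

\begin{proof}
Since $\lambda I+\cH=\cA+\lambda I-\cS$,
\[
 \cP^{-1}=\cA^{-1}(\cA+\lambda I-\cS)(\lambda I+\cS)=\lambda I+\cS+\cA^{-1}D^2 .
\]
Conjugation by $D$ gives \eqref{eq:inverse}.

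Let $\|x\|=1$, $w=x^*Yx$ and $f=(f_1,f_2)=Dx$, so that $\|f\|\le C$. Write $\cA^{-1}f=(v,\rho)$ and $A=H+S$. Then $Av+B^T\rho=f_1$ and $-Bv=f_2$, whence
\[
 f^*\cA^{-1}f=f_1^*v-v^*B^T\rho=v^*Av+2i\Im(f_1^*v).
\]
It follows that
\begin{equation}\label{eq:ReIm}
 \Re w=\lambda+\|v\|_H^2,\qquad
 |\Im w|\le m_++m_+\|v\|^2+C\|v\| .
\end{equation}

Split $v=y+y'$ into its tangent and normal parts. Then $\|y'\|\le\|f_2\|/m_-$ and $Sy'=0$. Testing $Av+B^T\rho=f_1$ with $y$ and taking real parts gives
\[
 \|y\|_H^2=\Re(y^*f_1-y^*Hy')
 \le\|y\|_H\bigl(\alpha^{-1/2}\|f_1\|+\sqrt\chi\,\|y'\|\bigr).
\]
Hence $\|v\|^2\le C\chi$ and $\|v\|_H^2\le C\beta$. We also have $\|v\|^2\le\Re w/\alpha$. Inserting these bounds in \eqref{eq:ReIm} yields
\[
 \lambda\le\Re w\le C\beta,\qquad
 |\Im w|\le\tan\phi_0\,\Re w+C\sqrt{\Re w},\qquad
 |\Im w|\le C\chi .
\]

The first two inequalities give $|\arg w|\le\phi_1$, where $\tan\phi_1=\tan\phi_0+C/\sqrt\lambda$. Therefore $\Re w\ge|w|\cos\phi_1$. With $r=1/|w|$, the second inequality now gives $|\arg w|\le\phi_0+C_K\sqrt r$, and the third gives $|\arg w|\le C_K\chi r$. Thus $1/w\in K$.

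Finally, $R=(Y+Y^*)/2$ satisfies $\lambda I\preceq R\preceq C\beta I$. The sector bound means that $Y=R^{1/2}(I+iZ)R^{1/2}$ with $Z$ Hermitian and $\|Z\|\le\tan\phi_1$. This proves \eqref{eq:sector}.
\end{proof}

\subsection{Polynomial approximation on the enclosure}\label{sec3.2}

The set $K$ is compact and connected and contains $0$. Its complement is connected. Let $g$ be the Green function of the complement with pole at infinity, extended continuously by zero on $K$.

\begin{lemma}[Growth of the Green function]\label{lem:green}
For all $t\ge1$, we have $g(-1/t)\ge c/\Phi(t)$.
\end{lemma}

\begin{proof}
Write $z=re^{i\phi}$ with $|\phi|\le\pi$. Using principal branches, define
\begin{align*}
 u_1(z)&=\Re\bigl[(-z)^\nu+C'(-z)^{\nu+1/2}\bigr]\\
 &=r^\nu\sin\bigl(\nu(|\phi|-\phi_0)\bigr)
 +C'r^{\nu+1/2}\cos\bigl((\nu+\tfrac12)(\pi-|\phi|)\bigr).
\end{align*}
This function is continuous on $\mathbb C$ and harmonic off $[0,\infty)$. On $K\cup[0,\infty)$ the sine is at most $C_K\sqrt r$. The cosine is at most $-c$ there, because $|\phi|\le\pi/2$ and $\frac12<\nu<1$. Thus $u_1\le0$ on $K\cup[0,\infty)$ if $C'$ is large.

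On the circle $|z|=\max\{1,2/\lambda\}$ we have $u_1\le C$ and $g(z)\ge\log(\lambda|z|)\ge\log2$. The maximum principle, applied inside this circle and outside $K\cup[0,\infty)$, gives $g\ge cu_1$. Hence
\begin{equation}\label{eq:g1}
 g(-r)\ge cr^\nu\qquad(0<r\le1).
\end{equation}
This proves the lemma for $t\le\chi$.

For $t\ge\chi$, use
\[
 u_2(z)=\Re\bigl[(-z)^{1/2}-C''\sqrt\chi\,z\bigr]
 =\sqrt r\sin(|\phi|/2)-C''\sqrt\chi\,r\cos\phi ,
\]
and fix $\phi_2\in(\phi_1,\pi/2)$. On $K$ we have $|\phi|\le(\phi_1C_K\chi r)^{1/2}$ and $\cos\phi\ge\cos\phi_1$. For large $C''$, therefore, $u_2\le0$ on $K\cup[0,\infty)$ and on the arc $r=1/\chi$, $|\phi|\le\phi_2$.

On the rest of the circle $r=1/\chi$ we have $u_2\le C\chi^{-1/2}$. There $g\ge cg(-1/\chi)\ge c\chi^{-\nu}$, by \eqref{eq:g1} and Harnack's inequality in the dilation-invariant region $|\phi|>\phi_1$. The maximum principle gives $g\ge c\chi^{1/2-\nu}u_2$ in $|z|\le1/\chi$. Since $u_2(-r)\ge\sqrt r$, the proof is complete.
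\end{proof}

The next lemma is a version of Dzyadyk's approximation of the Cauchy kernel \cite{DS}. We prove the form that we need.

\begin{lemma}[Polynomial kernel]\label{lem:kernel}
Let $\zeta\notin K$, let $0<\delta\le\min\{1,g(\zeta)\}$, and let $n\ge1/\delta$ be an integer. There is a polynomial $q$ of degree at most $12n$ with $q(\zeta)=1$ and
\[
 |z-\zeta|\,|q(z)|\le\frac{C\dist(\zeta,K)}{n\delta}\qquad(z\in K),
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\Psi$ map $\{|\omega|>1\}$ conformally onto $\mathbb C\setminus K$, with $\Psi(\infty)=\infty$. Write $\zeta=\Psi(\omega_0)$, so that $|\omega_0|=e^{g(\zeta)}\ge1+\delta$. Put $\zeta_s=\Psi(e^{is}\omega_0)$ for $|s|\le\pi$.

A univalent function $f$ on the unit disc with $f(0)=0$ satisfies $|vf'(v)/f(v)|\le(1+|v|)/(1-|v|)$; see \cite[Ch.~2]{Duren}. For $z\in K$, apply this to $f(v)=1/(\Psi(1/v)-z)$ to get
\[
 \Bigl|\frac{\omega\Psi'(\omega)}{\Psi(\omega)-z}\Bigr|\le\frac{|\omega|+1}{|\omega|-1}.
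\]
Join $\omega_0$ to $e^{is}\omega_0$ by moving outward a distance $|s|$, then along a circle, then inward. Each radial segment changes $\log(\Psi-z)$ by at most $2\log(1+|s|/\delta)$. The arc changes it by at most
\[
 \frac{(3+\pi)|s|}{\delta+|s|}\le7\log(1+|s|/\delta).
\]
Thus $(\zeta_s-z)/(\zeta-z)=e^w$ with $|w|\le\log\Lambda_s$, where $\Lambda_s=(1+|s|/\delta)^{11}$. Using this for general $z$, and also for a point of $K$ nearest to $\zeta$, we obtain
\begin{equation}\label{eq:distort}
 |\zeta-z|\le\Lambda_s|\zeta_s-z|,\qquad
 |\zeta_s-\zeta|\le(\Lambda_s-1)\dist(\zeta,K).
\end{equation}

Let $J(s)$ be the multiple of $(\sin(ns/2)/\sin(s/2))^{24}$ with integral one over $[-\pi,\pi]$. It is a nonnegative trigonometric polynomial of degree $12(n-1)$. The unnormalized kernel is at most $\min\{n,\pi/|s|\}^{24}$ and has integral at least $cn^{23}$. Hence $\int|s|^jJ\md s\le Cn^{-j}$ for $1\le j\le22$.

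In the Laurent expansion of $1/(\Psi(\omega)-z)$, the coefficient of $\omega^{-j}$ is a polynomial in $z$ of degree at most $j-1$. Therefore $\int J(s)(\zeta_s-z)^{-1}\md s$ agrees on $K$ with a polynomial $Q(z)$ of degree less than $12n$. Set $q(z)=1-(\zeta-z)Q(z)$. On $K$,
\[
 q(z)=\int J(s)\frac{\zeta_s-\zeta}{\zeta_s-z}\md s .
\]
By \eqref{eq:distort} and the moment bounds,
\[
 |z-\zeta|\,|q(z)|\le\dist(\zeta,K)\int J(s)(\Lambda_s^2-1)\md s
 \le\frac{C\dist(\zeta,K)}{n\delta}.\qedhere
\]
\end{proof}

\subsection{Full and restarted GMRES}\label{sec3.3}

Crouzeix and Palencia \cite{CP} proved that
\begin{equation}\label{eq:CP}
 \|f(Y)\|\le(1+\sqrt2)\max_{W(Y)}|f|
\end{equation}
for every square matrix $Y$ and every rational $f$ without poles in $W(Y)$. The constant has since been lowered to $2$ (see \cite{LS}), but \eqref{eq:CP} suffices here. Applied directly to a residual polynomial, either constant would destroy the contraction of a short cycle. We therefore apply \eqref{eq:CP} only to a small error term.

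\begin{proposition}[Contractive residual polynomials]\label{prop:contract}
For $1\le t\le\beta$ there is a real polynomial $p_t$ with
\[
 p_t(0)=1,\qquad \deg p_t\le C_*\Phi(t),\qquad \|p_t(X)\|\le e^{-ct/\beta}.
\]
Also $\|I-\lambda X\|\le e^{-c/\beta}$.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:green} and \ref{lem:kernel} with $\zeta=-1/t$, noting that $\dist(\zeta,K)\le1/t$. They give a polynomial $q$ of degree at most $C\Phi(t)$ with $q(-1/t)=1$ and $|(1+tz)q(z)|\le\frac1{11}$ on $K$. Since $\Re z\ge0$ on $K$, also $|tzq(z)|\le\frac1{11}$ there. The function
\[
 p(z)=\frac{1-t^2z^2q(z)}{1+tz}
\]
is a polynomial with $p(0)=1$, and
\[
 \frac1{1-p(z)}=\frac1{tz}+1-E(z),\qquad E(z)=\frac{(1+tz)q(z)}{1+tzq(z)} .
\]
We have $|E|\le\frac1{10}$ on $K$. Proposition~\ref{prop:fov} and \eqref{eq:CP}, with $f(w)=E(1/w)$, give $\|E(X)\|\le\frac14$.

Given $x$, put $y=x-p(X)x$. Then $x=t^{-1}Yy+y-E(X)y$, so
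\[
 \|x\|^2-\|p(X)x\|^2=2\Re y^*x-\|y\|^2\ge\frac2t\Re y^*Yy+\frac12\|y\|^2 .
\]
On the other hand, \eqref{eq:sector} and $t\le\beta$ give
\[
 \|x\|^2\le\frac2{t^2}\|Yy\|^2+4\|y\|^2
 \le\frac{C\beta}t\Bigl(\frac2t\Re y^*Yy+\frac12\|y\|^2\Bigr).
\]
Hence $\|p(X)\|^2\le1-ct/\beta$. Since $X$ is real, replacing the coefficients of $p$ by their real parts does not increase $\|p(X)\|$. This defines $p_t$.

For the last claim put $y=Xx$. By \eqref{eq:sector},
\[
 \|x\|^2-\|x-\lambda y\|^2=2\lambda\Re y^*Yy-\lambda^2\|y\|^2
 \ge\lambda\Re y^*Yy\ge c\|x\|^2/\beta .\qedhere
\]
\end{proof}

\begin{theorem}[Full and restarted GMRES bounds]\label{thm:upper}
Assume \eqref{eq:A}, let $\lambda>0$, and define $\sigma$ by \eqref{eq:Phi}--\eqref{eq:sigma}. There is $c>0$, depending only on $\alpha,\lambda,m_-,m_+$, such that the following hold for every initial guess and all $n,j\ge1$.
\begin{enumerate}
\item[(i)] Unrestarted GMRES satisfies
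\[
 \|\res_n\|\le\kappa_\lambda\,e^{-c\sigma(n)}\|\res_0\| .
\]
\item[(ii)] Weighted GMRES($n$) satisfies
\[
 \|D\res^{(j)}\|\le e^{-cj\sigma(n)}\|D\res_0\| .
\]
For unit magnetizations, this is the bound $\|\res^{(j)}\|\le e^{-cj\sigma(n)}\|\res_0\|$ for ordinary GMRES($n$).
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Dp(\cP)=p(X)D$, it suffices to find a real polynomial $p$ with $p(0)=1$, $\deg p\le n$ and $\|p(X)\|\le e^{-c\sigma(n)}$. We may assume $C_*\ge1$.

If $n<C_*$, then $\sigma(n)\le C_*^2/\beta$, and we take $p(z)=1-\lambda z$.

If $C_*\le n\le C_*\Phi(\beta)$, take $p=p_t$ with $t=\Phi^{-1}(n/C_*)\in[1,\beta]$. Then $t\ge\Phi^{-1}(n)/C_*^2\ge\beta\sigma(n)/C_*^2$.

If $n>C_*\Phi(\beta)$, take $p=p_\beta^{\,l}$ with $l=\lfloor n/(C_*\Phi(\beta))\rfloor\ge\sigma(n)/(2C_*)$.
\end{proof}

\begin{corollary}[Iteration counts]\label{cor:count}
Under the assumptions of Theorem~\ref{thm:upper}, let $0<\varepsilon<1$. Unrestarted GMRES reaches the relative residual $\varepsilon$ within
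\[
 C\,\beta^{1/2}\chi^{\nu-1/2}\bigl(1+\log(\kappa_\lambda/\varepsilon)\bigr)
\]
iterations, and weighted GMRES($n$) reaches it within
\[
 n+C\max\Bigl\{\Phi(\beta),\ \frac{n\beta}{\Phi^{-1}(n)}\Bigr\}\log(\kappa_\lambda/\varepsilon)
\]
iterations. One always has $\Phi(\beta)\le\beta^\nu$. If $H$ is given by \eqref{eq:H} and $G\le G_0$ in Lemma~\ref{lem:rough}, then $\chi$ can be chosen so that $\Phi(\beta)\le C(G_0)\beta^{1/2}$.
\end{corollary}

\begin{proof}
Solve the bounds of Theorem~\ref{thm:upper} for $n$ and $j$, respectively. For the last statement take $\chi=\min\{\beta,\ 1+C_\alpha(G_0+G_0^2)\}$.
\end{proof}

\begin{remark}[Fixed-step refinement and restart length]
Refine the mesh at fixed $k$, for a magnetization with bounded second derivatives. The guaranteed number of full GMRES iterations falls from $O(h^{-2})$ under \eqref{eq:old} to $O(h^{-1})$. A restart length of order $h^{-1}$ retains this order.
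\end{remark}

\subsection{The optimal two-step factor}\label{sec3.4}

We have not optimized the constant in Theorem~\ref{thm:upper}. For moderate stiffness, the following explicit refinement of \eqref{eq:old} may be more useful. Its proof starts from the same Cayley factorization as \cite{QYG}.

\begin{proposition}[Optimal two-step contraction]\label{prop:two-step}
Let $\mathcal T=I-2\lambda\cP$ be the HSS error map, and put $a_m=(1-q_H^2)\sqrt{1-\gamma_m^2}$. Then
\[
 \|D\mathcal T^2D^{-1}\|\le\vartheta_*:=\tfrac12\Bigl(a_m+\sqrt{a_m^2+4q_H^2}\Bigr),
\]
with equality if $H$ is a multiple of the identity. Consequently $\vartheta_*\le\vartheta_2$, and GMRES satisfies $\|\res_{2j}\|\le\kappa_\lambda\vartheta_*^j\|\res_0\|$.
\end{proposition}

\begin{proof}
Let $V=(\lambda I-\cH)(\lambda I+\cH)^{-1}$ and $U=(\lambda I-\cS)(\lambda I+\cS)^{-1}$. Then $U$ is orthogonal and $(\lambda I+\cS)\mathcal T(\lambda I+\cS)^{-1}=VU$. The norm in question is therefore $\|VUV\|$.

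With $Q=\diag(q_HI,I)$ we can write $V=V_0Q=QV_0$, where $\|V_0\|\le1$. Thus $\|VUV\|\le\|QUQ\|$. If $H$ is a multiple of the identity, $V_0$ can be taken orthogonal and equality holds.

The matrix $QUQ$ is nodal. It has norm $q_H^2$ on each tangent plane. On the normal component and the multiplier at node $i$, it equals
\[
 \begin{bmatrix}q_H^2c_i&-q_H\gamma_i\\ q_H\gamma_i&c_i\end{bmatrix},\qquad
 c_i=\frac{\lambda^2-|m_i|^2}{\lambda^2+|m_i|^2},\qquad \gamma_i=\sqrt{1-c_i^2}.
\]
The two singular values have product $q_H^2$ and difference $(1-q_H^2)|c_i|$. Maximizing the larger one over $i$ gives $\|QUQ\|=\vartheta_*$.

Replacing $H$ by $\mu I$, where the eigenvalue $\mu$ attains $q_H$, preserves $q_H$ and $\gamma_m$. The estimate $\|D\mathcal T^2D^{-1}\|\le\vartheta_2$ of \cite{QYG} then gives $\vartheta_*\le\vartheta_2$. The GMRES bound follows with the polynomial $(1-2\lambda z)^{2j}$.
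\end{proof}

For the values $q_H=0.8340$ and $\gamma_m=0.8$ of the bounded-stiffness test in \cite{QYG}, the factor falls from $0.9574$ to $0.9303$.

\section{Sharpness of the bounds}\label{sec4}

We now take unit magnetizations and the operator \eqref{eq:H} on a cubic grid, with
\begin{equation}\label{eq:tau}
 \tau_1=\dots=\tau_d=\tau=\frac{\beta-\alpha}{d\pi^2}.
\end{equation}
Thus $\|H\|\le\beta$ and $\phi_0=\arctan(1/\alpha)$. In this section the constants depend only on $\alpha$, except in limits where the grid size tends to infinity. In particular they do not depend on $\lambda$.

GMRES is invariant under scaling, so we work with $\widehat\cP=(1+\lambda^2)\cP$. By \eqref{eq:inverse},
\begin{equation}\label{eq:hatP}
 \widehat\cP^{-1}=\cA^{-1}+\frac{\lambda I+\cS}{1+\lambda^2}.
\end{equation}
The last term has norm at most one for every shift. This is the reason why the shift cannot remove the slow modes. We compute these modes for helical states, prove that polynomials cannot be small on them, and then place finitely many helices on one grid.

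\subsection{Helical states}\label{sec4.1}

All fields below depend only on the first grid index $x$. Let $O_s$ be the rotation by the angle $s$ about $e_3$. Consider
\[
 m_x=O_{\eta x}m_0,\qquad m_0=(a,0,a'),\qquad a'=\sqrt{1-a^2},\qquad 0<\eta\le\pi/2,
\]
and fields of the form
\begin{equation}\label{eq:ansatz}
 x\longmapsto e^{i\eta x}\diag(O_{\eta x},1)\,\mathsf u,\qquad \mathsf u\in\mathbb C^4 .
\end{equation}
The vectors $e_\pm=(1,\pm i,0)/\sqrt2$ satisfy $O_se_\pm=e^{\mp is}e_\pm$. Hence the components of \eqref{eq:ansatz} along $e_+,e_3,e_-$ have the frequencies $0,\eta,2\eta$. In this basis the symbol of $H$ is
\[
 \mathsf H=\diag(\alpha,\mu,\mu'),\qquad \mu=\alpha+\tau\eta^2,\qquad \mu'=\alpha+4\tau\eta^2 .
\]
The matrix $\cS$ acts on $\mathsf u$ as its nodal block $\mathsf S$ at $m_0$. Let $\mathsf A$ and $\widehat{\mathsf P}$ be the resulting $4\times4$ versions of $\cA$ and $\widehat\cP$. They satisfy \eqref{eq:hatP}, because $\mathsf S^2=-I$. Every $\mu\in(\alpha,\beta/12]$ corresponds to an admissible $\eta$.

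\begin{lemma}[Slow eigenvalue]\label{lem:slow}
There are $a_*\in(0,1)$ and $\mu_*>\alpha$ with the following property. For $0\le a\le a_*$, $\mu\ge\mu_*$ and every $\lambda>0$, the matrix $\widehat{\mathsf P}$ has an eigenvalue $z(a,\mu)$ with $0<|z|\le1$ that is continuous in $(a,\mu)$ and satisfies
\begin{equation}\label{eq:slow}
 z=s\bigl(1+O(|s|^{1/2})\bigr),\qquad
 s=\frac{a^2}{2(\alpha-i)}+\frac1\mu+O\Bigl(a^4+\frac a\mu\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf A_0=\mathsf H+(m_0\times\cdot)$, $v=\mathsf A_0^{-1}m_0$, $\tilde v=\mathsf A_0^{-*}m_0$ and $s=m_0^*v$. The Hermitian part of $\mathsf A_0$ is at least $\alpha I$. Therefore $\|\mathsf A_0^{-1}\|\le1/\alpha$ and
\[
 0<\alpha\max\{\|v\|^2,\|\tilde v\|^2\}\le\Re s\le|s|\le1/\alpha .
\]

We have $m_0=2^{-1/2}a(e_++e_-)+a'e_3$ and $e_3\times e_\pm=\mp ie_\pm$. The map $e_1\times\cdot$ only couples $e_3$ with $e_\pm$. The equation $\mathsf A_0v=m_0$ thus reads
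\begin{gather*}
 \mu v_3=a'+O(a),\\
 (\alpha-ia')v_+=2^{-1/2}a+O(a|v_3|),\qquad
 (\mu'+ia')v_-=2^{-1/2}a+O(a|v_3|).
\end{gather*}
Substitution in $s=2^{-1/2}a(v_++v_-)+a'v_3$ gives the stated expansion of $s$.

Block elimination gives
\[
 \mathsf A^{-1}=\begin{bmatrix}\mathsf A_0^{-1}&0\\0&0\end{bmatrix}
 +\frac1s\begin{bmatrix}-v\\1\end{bmatrix}\begin{bmatrix}\tilde v^*&1\end{bmatrix}.
\]
By \eqref{eq:hatP}, $s\widehat{\mathsf P}^{-1}=\diag(0,0,0,1)+O(|s|^{1/2})$, uniformly in $\lambda$. For small $a_*$ and large $\mu_*$ the perturbation has norm less than $\frac14$. The matrix then has exactly one eigenvalue near $1$. This eigenvalue is simple, hence continuous in the parameters, and equals $1+O(|s|^{1/2})$.
\end{proof}

Choose $c_0>0$ with $C_\alpha(2c_0+4c_0^2)\le1$, where $C_\alpha$ is the constant of Lemma~\ref{lem:rough}. Define the curves
\begin{align*}
 \Sigma_0&=\{z(0,\mu):\ \mu_*\le\mu\le\beta/12\},\\
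 \Sigma_1&=\{z(a,c_0\sqrt\chi/a):\ C_0\chi^{-1/2}\le a\le a_*\}.
\end{align*}
Take $a_*$ small and $C_0$ large enough that $\mu_*\le c_0\sqrt\chi/a\le\beta/12$ on $\Sigma_1$. This curve is empty when $\chi$ is close to one. On both curves,
\begin{equation}\label{eq:amu}
 a\mu\le c_0\sqrt\chi .
\end{equation}
By \eqref{eq:slow},
\[
 z=\mu^{-1}\bigl(1+O(\mu^{-1/2})\bigr)\ \text{ on }\Sigma_0,\qquad
 z=\frac{a^2}{2(\alpha-i)}\Bigl(1+O\Bigl(a+\frac1{a\sqrt\chi}\Bigr)\Bigr)\ \text{ on }\Sigma_1 .
\]
After adjusting $a_*$, $\mu_*$ and $C_0$, both relative errors are at most $\frac12$.

Let $\Sigma$ be the union of these curves and their complex conjugates. Note that $\arg(1/(\alpha-i))=\phi_0$. By continuity there are $r_*\in(0,1/e]$ and $C_1\ge2$ such that, for $\beta\ge\beta_*:=eC_1/r_*$:
\begin{enumerate}
\item[(a)] $\Sigma_0$ meets every circle $|z|=r$ with $C_1/\beta\le r\le r_*$;
\item[(b)] if $C_1/\chi\le r\le r_*$, then $\Sigma$ contains points $re^{\pm i\phi_r}$ with
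\[
 |\phi_r-\phi_0|\le C\bigl(\sqrt r+(\chi r)^{-1/2}\bigr).
\]
\end{enumerate}

\subsection{A lower bound for polynomials}\label{sec4.2}

\begin{lemma}[Scalar lower bound]\label{lem:scalar}
Let $\beta\ge\beta_*$. If $\deg p\le n$ and $|p|\le1$ on $\Sigma$, then $|p(0)|\le e^{C\sigma(n)}$.
\end{lemma}

\begin{proof}
Let $u=\max\{0,\log|p|\}$. The curve $\Sigma_0$ lies in the unit disc and has diameter at least $r_*/2$, hence logarithmic capacity at least $r_*/8$. The Bernstein--Walsh inequality \cite[Ch.~5]{Ransford} gives
\begin{equation}\label{eq:BW}
 u(z)\le n\log(16/r_*)\qquad(|z|\le1).
\end{equation}

For $C_1/\beta\le r\le r_*$, the points in (a) and (b) are zeros of $u$ on $|z|=r$. They divide this circle into arcs of angle at most $2\pi$. In the range of (b), the angles are at most $2\pi-2\phi_0+2|\phi_r-\phi_0|$. So the angles are at most $\pi/\kappa(r)$, where
\[
 \kappa(r)=\begin{cases}
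 \max\bigl\{\tfrac12,\ \nu-C(\sqrt r+(\chi r)^{-1/2})\bigr\},&r\ge C_1/\chi,\\
 \tfrac12,&r<C_1/\chi .
 \end{cases}
\]
Both error terms have bounded integrals against $\mathrm dr/r$ over $[C_1/\chi,r_*]$. Therefore
\begin{equation}\label{eq:kappa}
 \int_r^{r_*}\kappa(\rho)\frac{\mathrm d\rho}{\rho}\ge\log\Phi(1/r)-C
 \qquad(C_1/\beta\le r\le r_*).
\end{equation}

We follow Carleman's method \cite{GM}. Set $F(s)=\int_0^{2\pi}u(e^{s+i\phi})^2\md\phi$. The function $u^2$ has a locally Lipschitz gradient, and $\Delta u^2=2|\nabla u|^2$ almost everywhere. Hence $F$ is nondecreasing and convex, and
\[
 F''=2\int_0^{2\pi}(u_s^2+u_\phi^2)\md\phi\quad\text{almost everywhere}.
\]
For $C_1/\beta\le e^s\le r_*$, Wirtinger's inequality on each arc gives $\int u_\phi^2\ge\kappa^2F$, where $\kappa=\kappa(e^s)$. Since $F'\le2F^{1/2}(\int u_s^2)^{1/2}$, it follows that
\[
 F''\ge\tfrac12F,\qquad F''\ge2\kappa F' .
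\]

Let $C_1/\beta\le r\le r_*/e$, $s=\log r$ and $s_*=\log r_*$. The first inequality gives $F(s)\le2F'(s+1)$. Convexity and \eqref{eq:BW} give $F'(s_*)\le F(s_*+1)\le Cn^2$. Integrating the second inequality from $s+1$ to $s_*$ and using \eqref{eq:kappa}, we obtain
\[
 F(s)\le Cn^2/\Phi(1/r)^2 .
\]
Since $u$ is subharmonic, the Poisson formula yields $u\le Cn/\Phi(1/r)$ on $|z|\le r/2$.

Given $1\le t\le\beta$, use this with $r=\max\{2/t,C_1/\beta\}$. If that radius exceeds $r_*/e$, then $t\le C$, and we use \eqref{eq:BW} instead. In both cases,
\begin{equation}\label{eq:local}
 \log|p(z)|\le Cn/\Phi(t)\qquad(|z|\le1/t).
\end{equation}

If $n\ge\Phi(\beta)$, the choice $t=\beta$ proves the lemma. Otherwise take $t=\Phi^{-1}(n)=\beta\sigma(n)$, so that $|p|\le e^C$ on $|z|\le1/t$. This suffices when $\sigma(n)\ge1/(2C_1)$. In the remaining case, (a) supplies $z_0\in\Sigma$ with $|z_0|=C_1/\beta\le1/(2t)$. Cauchy's estimate gives $|p'|\le Ct$ on $|z|\le1/(2t)$. Hence $|p(0)|\le|p(z_0)|+Ct/\beta\le1+C\sigma(n)$.
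\end{proof}

\subsection{Systems with slow convergence}\label{sec4.3}

\begin{theorem}[Matching lower bound for every shift]\label{thm:lower}
Let $\alpha>0$ and $d\in\{2,3\}$. There are $\beta_*$ and $C$, depending only on $\alpha$, with the following property. For all
\[
 \beta\ge\beta_*,\qquad 1\le\chi\le\beta,\qquad \lambda>0,\qquad n,j\ge1,
\]
there are a periodic cubic grid and a unit magnetization such that the Fourier operator \eqref{eq:H}, \eqref{eq:tau} satisfies \eqref{eq:A}, and, for any right-hand side and a suitable real initial guess, GMRES($n$) satisfies
\[
 \|\res^{(j)}\|\ge e^{-Cj\sigma(n)}\|\res_0\|>0 .
\]
The case $j=1$ is a lower bound for $n$ steps of unrestarted GMRES. For $\chi=1$ the magnetization can be taken constant.
\end{theorem}

\begin{proof}
\emph{Step 1: an extremal measure.}
Let $p_*$ minimize $\max_\Sigma|p|$ among polynomials of degree at most $n$ with $p(0)=1$, and call the minimum $E_n$. Lemma~\ref{lem:scalar} gives $E_n\ge e^{-C\sigma(n)}$. Since $\Sigma$ is symmetric under conjugation, $p_*$ can be taken real.

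By the characterization of best uniform approximation \cite{RS}, there is a finitely supported probability measure $\omega$ on $\{z\in\Sigma:|p_*(z)|=E_n\}$ with
\[
 \int\overline{p_*(z)}\,z^l\md\omega=0\qquad(1\le l\le n).
\]
The conjugate measure has the same properties. After averaging,
\[
 \omega=\sum_{l=1}^M\frac{\omega_l}2(\delta_{z_l}+\delta_{\bar z_l}),\qquad
 z_l=z(a_l,\mu_l)\in\Sigma_0\cup\Sigma_1 .
\]
Thus $p_*$ also minimizes the $L^2(\omega)$ norm under the same constraints, with minimum $E_n>0$. The support of $\omega$ must have more than $n$ points, since otherwise an admissible polynomial would vanish on it. As $0\notin\Sigma$, the Gram matrix of $z,\dots,z^n$ in $L^2(\omega)$ is positive definite. We also record that
\begin{equation}\label{eq:stationary}
 |p_*|^2\omega=E_n^2\,\omega .
\end{equation}

\emph{Step 2: the magnetization.}
Let $\eta_l$ be the frequency corresponding to $\mu_l$. Choose a smooth function $\rho:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. For a large integer $R$, take $(4M+4)R$ grid points in each direction. On the patch $|x/R-4l|<2$, set
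\[
 m_x=O_{\eta_lx}\bigl(a(x),0,\sqrt{1-a(x)^2}\bigr),\qquad a(x)=a_l\,\rho(x/R-4l).
\]
Put $m_x=e_3$ outside the patches. The second differences on patch $l$ are at most $a_l\eta_l^2+O(1/R)$. Since $\tau\eta_l^2\le\mu_l$, \eqref{eq:amu} gives $G\le2c_0\sqrt\chi$ for large $R$. Lemma~\ref{lem:rough} and the choice of $c_0$ imply $\chi(H,m)\le\chi$. If $\chi=1$, then $\Sigma_1$ is empty and $m\equiv e_3$.

\emph{Step 3: approximate eigenvectors.}
Let $\rho_0$ be smooth, real and supported in $(-1,1)$, with $\int\rho_0^2=1$. Let $\mathsf u_l$ be a unit eigenvector of the matrix $\widehat{\mathsf P}$ of helix $l$, for the eigenvalue $z_l$. Define
\[
 \psi_l(x)=R^{-1/2}\rho_0(x/R-4l)\,e^{i\eta_lx}\diag(O_{\eta_lx},1)\,\mathsf u_l ,
\]
and normalize sums by the number of transverse grid points.

The magnetization is exactly helical on the support of $\psi_l$. So $\cS$ acts on fields of this form exactly as $\mathsf S$, whatever the vector in place of $\mathsf u_l$. For $H$, use the inequality $|\xi^2-\xi_0^2|\le C|e^{i\xi}-e^{i\xi_0}|$ on $[-\pi,\pi]^2$. If $f(x)=R^{-1/2}\rho_0(x/R-4l)e^{i\xi_0x}$ and $T$ is the cyclic shift, Parseval's identity gives
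\[
 \|(L_1-\xi_0^2)f\|\le C\|(T-e^{i\xi_0})f\|=O(1/R).
\]
Thus $\cH$ acts on these fields as $\diag(\mathsf H,0)$, up to an error $O(1/R)$. It follows that $\|(1+\lambda^2)\cA\psi_l-z_l\cM\psi_l\|\to0$ as $R\to\infty$. The bounds $\|\cM^{-1}\|\le\lambda^{-2}$ and $\|\cA\|\le\beta+1$ are uniform in $R$. Hence, for every polynomial $p$,
\[
 \|p(\widehat\cP)\psi_l-p(z_l)\psi_l\|\to0 .
\]
Since $\widehat\cP$ is real, the same holds for $\bar\psi_l$ with $\bar z_l$.

The $2M$ vectors $\psi_l,\bar\psi_l$ are asymptotically orthonormal. Indeed, $\|\psi_l\|\to1$, and different patches are disjoint. Also,
\[
 \psi_l^T\psi_l=\mathsf u_l^T\mathsf u_l\,R^{-1}\sum_x\rho_0(x/R-4l)^2e^{2i\eta_lx}\to0
\]
by summation by parts, because $0<2\eta_l\le\pi$.

\emph{Step 4: GMRES.}
Choose the initial guess so that the residual is the real vector
\[
 \res_0=\sum_{l=1}^M\sqrt{\omega_l/2}\,(\psi_l+\bar\psi_l).
\]
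This is possible because $\cP$ is invertible. By Step 3, for all polynomials $p$ and $q$,
\begin{equation}\label{eq:moments}
 \bigl(q(\widehat\cP)\res_0\bigr)^*p(\widehat\cP)\res_0\longrightarrow\int p\,\bar q\md\omega .
\end{equation}
The polynomial of the first cycle solves a least-squares problem built from these inner products. The limiting Gram matrix is positive definite, so this polynomial converges to $p_*$. By \eqref{eq:stationary}, the vector $\res^{(1)}/E_n$ again satisfies \eqref{eq:moments}. Induction over the $j$ cycles gives
\[
 \|\res^{(j)}\|/\|\res_0\|\longrightarrow E_n^j\ge e^{-Cj\sigma(n)} .
\]
Doubling $C$ and taking $R$ large completes the proof.
\end{proof}

Thus, for unit magnetizations and $\beta\ge\beta_*$, the coefficients of $\log(1/\varepsilon)$ in Corollary~\ref{cor:count} cannot be reduced by more than a constant factor. This remains true if the shift is chosen as a function of $\beta$, $\chi$ and the restart length.

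\begin{remark}[Scope of the lower bound]\label{rem:scope}
Theorem~\ref{thm:lower} concerns estimates that are uniform in the grid and the initial guess, as the estimate of \cite{QYG} is. Its grid size depends on $\beta,\chi,\lambda,n,j$. On a fixed cell, the time step then shrinks with $h^2$ so that \eqref{eq:tau} holds. The theorem does not exclude faster convergence on a particular grid, along a fixed-$k$ refinement, or for smooth residuals.
\end{remark}

\section{Conclusions}\label{sec5}

For unit magnetizations, fixed damping and shift, and large stiffness, the worst-case logarithmic residual reduction of $n$ FFT--HSS preconditioned GMRES steps is of order $\sigma(n)$. The same order holds per cycle after restarting. Full GMRES needs $O(\beta^\nu\log(1/\varepsilon))$ iterations for arbitrary magnetizations and $O(\beta^{1/2}\log(1/\varepsilon))$ for bounded roughness. Both improve the order $\beta$ of \cite{QYG} without changing the algorithm, and tuning the shift cannot improve them further.

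The upper bounds use only \eqref{eq:system} and \eqref{eq:A}. They also cover other symmetric positive definite exchange blocks and the non-unit frozen fields of the midpoint scheme. In the latter case, $\nu$ is computed with $m_+/\alpha$ and the restarted estimate is for the weighted method. We have not determined the sharp dependence of the constants on $\alpha$ and $\lambda$, and we report no new computations. The worst-case order along fixed-step refinement on a fixed cell remains open.

\end{document}
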